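\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Reg}{\mathcal{R}}
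\newcommand{\Proj}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}

\title{Boosting Weakly DR-Submodular Maximization:\\
The Exact Price of Not Knowing $\gamma$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosted gradient ascent attains the ratio $1-e^{-\gamma}$ for monotone $\gamma$-weakly DR-submodular functions, but its non-oblivious function is built from $\gamma$, which is rarely known. We determine what this knowledge is worth. If all rounds share one unknown $\gamma$, it is worth nothing: a self-tuning method has $(1-e^{-\gamma})$-regret $O(\sqrt T)$ with one stochastic gradient per round. If each round has its own unknown $\gamma_t$, the same budget secures exactly the fraction $\rho^*=0.8006\ldots$ of the benchmark $\max_{\y}\sum_t(1-e^{-\gamma_t})f_t(\y)$, and no more. This follows from a completeness theorem: every trade-off among the values of $\gamma$ that any such algorithm attains is attained by a weighted average of gradients along a ray. The optimal weight is a clipped exponential. The same constant is the exact offline threshold for sums whose summands are hidden. Finally, polynomially many gradients per round remove the price again. For this we construct a non-oblivious vector field that is nonlinear in the objective and matches the guarantee of continuous greedy, round by round, for every monotone function, submodular or not.
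\end{abstract}

\section{Introduction}
Gradient ascent is attractive for non-concave maximization because it is simple and tolerates both noise and changing objectives. For monotone functions with approximately diminishing returns, it also has global guarantees. If $f$ is $\gamma$-weakly DR-submodular, its stationary points over a convex set have ratio $\gamma^2/(1+\gamma^2)$ \citep{hassani2017}. \citet{zhang2022} raised the ratio to $1-e^{-\gamma}$ by ascending a non-oblivious function $F$ with
\begin{equation}\label{eq:source}
\nabla F(\x)=\int_0^1 e^{\gamma(z-1)}\nabla f(z\x)\dd z .
\end{equation}
One stochastic gradient of $f$ gives an unbiased estimate of \eqref{eq:source}, and this leads to $(1-e^{-\gamma})$-regret $O(\sqrt T)$ with one query per round.

However, boosting gives up one feature of the plain method. The weight in \eqref{eq:source} contains $\gamma$. Accordingly, Assumption~1 of \citet{zhang2022} asks that $\gamma$ be known and common to all rounds. The parameter is an infimum over all comparable pairs of points, so a few noisy gradients cannot reveal it, and an online learner needs it before seeing any function. A common value is also fragile, since one bad round lowers the guarantee for all the others.

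If the parameter $\gamma_t$ of each reward $f_t$ were announced, using it in \eqref{eq:source} would earn
\begin{equation}\label{eq:bench}
\max_{\y\in\C}\ \sum_{t=1}^T(1-e^{-\gamma_t})f_t(\y)
\end{equation}
up to $O(\sqrt T)$. We ask how much of \eqref{eq:bench} can be earned when the parameters are never announced. Our contributions are as follows.
\begin{enumerate}
\item \textbf{A common parameter is free.} We treat the exponent in \eqref{eq:source} as a variable and update it from the same gradient sample as the action. The $(1-e^{-\gamma})$-regret is $O(\sqrt T)$ for all $\gamma$ simultaneously, and slow drift of $\gamma_t$ is tolerated (Theorem~\ref{thm:tune}). To our knowledge, this is the first such bound with $O(1)$ queries per round and no knowledge of $\gamma$.

\item \textbf{Ray averages are complete.} For arbitrary $\gamma_t$, we characterize all functions $\alpha$ for which $\max_{\y}\sum_t\alpha(\gamma_t)f_t(\y)$ can be earned with $O(1)$ stochastic gradients per round and $O(\sqrt T)$ regret. They are exactly those certified by some weight in place of $e^{\gamma(z-1)}$. Any other $\alpha$ forces nearly linear regret with one query per round, and needs nearly $\sqrt T$ queries per round for regret $O(\sqrt T)$ (Theorem~\ref{thm:complete}).

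\item \textbf{The exact price.} We solve the resulting factor-revealing problem. The largest attainable fraction of \eqref{eq:bench} is
\begin{equation}\label{eq:rho}
\rho^*=e(1-s)=0.8006\ldots,\quad\text{where } s=0.7054\ldots \text{ solves } (e-1)(1-s)=1-e^{-s},
\end{equation}
and it is attained by the weight $\min\{1,e^{z-s}\}$. Moreover, no algorithm with this budget has coefficient $1-e^{-\gamma}$ at two different values of $\gamma$ (Theorem~\ref{thm:price}).

\item \textbf{Nonlinear boosting.} With polynomially many stochastic gradients per round, all of \eqref{eq:bench} can be earned up to $O(\sqrt T)$. The method never estimates $\gamma_t$, and its guarantee extends to arbitrary monotone rewards (Theorem~\ref{thm:field}).
\end{enumerate}

\begin{table}[t]
\centering
\caption{Online guarantees with stochastic gradients. The methods marked $\dagger$ were analyzed for $\gamma=1$, and are listed because their updates do not involve $\gamma$.}
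\label{tab:main}
\vspace{0.5em}
\resizebox{\textwidth}{!}{
\begin{tabular}{l|c|c|c|c}
\toprule
\textbf{Method}&\textbf{Parameters}&\textbf{Gradients per round}&\textbf{Ratio}&\textbf{Regret}\\
\midrule
Meta-FW$^\dagger$ \citep{chen2018}&$\gamma=1$&$T^{3/2}$&$1-1/e$&$O(\sqrt T)$\\
Mono-FW$^\dagger$ \citep{zhang2019}&$\gamma=1$&$1$&$1-1/e$&$O(T^{4/5})$\\
Boosting \citep{zhang2022}&common, known&$1$&$1-e^{-\gamma}$&$O(\sqrt T)$\\
\midrule
Theorem~\ref{thm:tune}&common, unknown&$1$&$1-e^{-\gamma}$&$O(\sqrt T)$\\
Theorems~\ref{thm:price} and~\ref{thm:complete}&arbitrary, unknown&$1$&$\rho^*(1-e^{-\gamma_t})$, tight&$O(\sqrt T)$\\
Theorem~\ref{thm:field}&arbitrary, unknown&$\mathrm{poly}(T)$&$1-e^{-\gamma_t}$&$O(\sqrt T)$\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Related Work}
\noindent\textbf{Non-Oblivious Search:} \citet{filmus2014} used an auxiliary potential to reach $1-1/e$ for submodular set functions over a matroid, and \citet{mitra2021} used one in the continuous setting. The family of ray weights that we study, and the idea of selecting a weight by a factor-revealing problem, are due to \citet{zhang2022}. \citet{pedramfar2024,pedramfar2026} abstracted their inequality as upper-linearizability and extended it to wider classes. The surrogates there are built from the parameters of the class.

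\noindent\textbf{Unknown Parameters:} Offline, one can try a grid of values for a single parameter and keep the best solution, as \citet{harshaw2019} do for distorted greedy. Online, every grid point would need its own queries. Frank-Wolfe methods need no parameter, but pay in queries or in regret (Table~\ref{tab:main}). \citet{zhang2025} take this route to remove the parameters of a surrogate-based method for multi-agent coordination. Neither approach addresses the benchmark \eqref{eq:bench}. Guarantees with a separate coefficient for each summand are known when the summands and their types are given \citep{sviridenko2017,harshaw2019,mitra2021}.

\noindent\textbf{Techniques:} Our lower bound hides a random set, as in the symmetry gap method \citep{mirrokni2008,vondrak2013}. In our instances the individual rewards may reveal the set, and only their mean conceals it. Our scalar update is in the spirit of approachability, which \citet{niazadeh2021} applied to online greedy algorithms. Our nonlinear field reads a dual solution off a no-regret procedure, a standard device for packing and covering problems \citep{arora2012}.

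\section{Preliminaries}
\subsection{Continuous Submodularity}
Let $\X\subset\mathbb R^n_+$ be a box with a vertex at the origin. For $\gamma\in(0,1]$, let $\F_\gamma$ be the class of $C^1$ functions $f:\X\to\mathbb R_+$ with $f(\zero)=0$ and
\[
\nabla f(\x)\ge\gamma\nabla f(\y)\ge\zero\qquad\text{whenever }\x\le\y .
\]
These are the monotone $\gamma$-weakly DR-submodular functions. Integrating $\nabla f$ from $\q$ to the coordinatewise maximum $\q\vee\y$, and using $\q\vee\y-\q\le\y$, gives the standard inequality
\begin{equation}\label{eq:basic}
\ip{\nabla f(\q)}{\y}\ge\gamma\,(f(\y)-f(\q))_+\qquad(\q,\y\in\X).
\end{equation}

\subsection{Notations and Concepts}
\noindent\textbf{Domain:} The feasible set $\C\subseteq\X$ is compact and convex, and $\Proj_\C$ is the Euclidean projection onto it. We put $r=\max_{\x\in\C}\|\x\|>0$. Since $\C\subset\mathbb R^n_+$, its diameter is at most $\sqrt2\,r$.

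\begin{assumption}\label{ass}
The parameters $\gamma_t$ and rewards $f_t\in\F_{\gamma_t}$ are fixed in advance and hidden. In round $t$ the learner plays $\x_t\in\C$ and then makes at most $k$ adaptive calls to an oracle at points of $\X$. Given the past, the answer $\widetilde\nabla f_t(\q)$ has mean $\nabla f_t(\q)$ and satisfies $\E\|\widetilde\nabla f_t(\q)\|^2\le G^2$. The learner knows $\C$, $G$ and $T$, and observes only these answers.
\end{assumption}
This is the information that the algorithm of \citet{zhang2022} uses, apart from $\gamma$. In particular, exact rewards are not observed.

\noindent\textbf{Profile Regret:} A \emph{profile} is a function $\alpha:(0,1]\to[0,1]$, and its regret is
\[
\Reg_\alpha=\max_{\y\in\C}\sum_{t=1}^T\alpha(\gamma_t)f_t(\y)-\E\sum_{t=1}^Tf_t(\x_t).
\]
We write $\alpha^*(\gamma)=1-e^{-\gamma}$ for the profile in \eqref{eq:bench}.

\noindent\textbf{Gradient Ascent:} If $\bs_{t+1}=\Proj_{\mathcal K}(\bs_t+\eta\bxi_t)$ for a compact convex set $\mathcal K$, then every $\bu\in\mathcal K$ satisfies \citep{zinkevich2003}
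\begin{equation}\label{eq:oga}
\ip{\bxi_t}{\bu-\bs_t}\le\frac{\|\bs_t-\bu\|^2-\|\bs_{t+1}-\bu\|^2}{2\eta}+\frac\eta2\|\bxi_t\|^2 .
\end{equation}
Suppose that $\mathcal K$ has diameter at most $D$, that $\E\|\bxi_t\|^2\le L^2$, and that $\eta=D/(L\sqrt T)$. Then the sum of the left sides over $T$ steps has expectation at most $DL\sqrt T$. If always $\|\bxi_t\|\le L$, the same bound holds surely.

\section{Derivation of the Parameter-Free Non-oblivious Function}\label{sec:derive}
Let $\W$ be the set of measurable weights $w:[0,1]\to[0,1]$, and put
$\nabla F_w(\x)=\int_0^1w(z)\nabla f(z\x)\dd z$.
We first measure how one weight performs on every class $\F_\gamma$.

\begin{definition}
Let $\mathcal S_\gamma$ be the set of $R\in C^1[0,1]$ with $R(0)=0$ and $R'(z_1)\ge\gamma R'(z_2)\ge0$ for $z_1\le z_2$. The profile of $w\in\W$ is $\alpha_w(\gamma)=\inf_{R\in\mathcal S_\gamma}J_\gamma(w,R)$, where
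\[
J_\gamma(w,R)=\int_0^1\Big[(1-w(z))R'(z)+\gamma\,w(z)(1-R(z))_+\Big]\dd z .
\]
\end{definition}

\begin{lemma}[Proof in Appendix~\ref{app:lin}]\label{lem:lin}
For $w\in\W$, $f\in\F_\gamma$ and $\x,\y\in\X$,
\[
\ip{\nabla F_w(\x)}{\y-\x}\ge\alpha_w(\gamma)f(\y)-f(\x).
\]
\end{lemma}

The coefficient of $f(\x)$ does not depend on $\gamma$, so these inequalities can be added over rounds with different parameters. This leads to the factor-revealing problem
\begin{equation}\label{eq:frp}
\max_{w\in\W}\ \inf_{0<\gamma\le1}\ \frac{\alpha_w(\gamma)}{1-e^{-\gamma}} .
\end{equation}

\begin{theorem}[Proof in Appendix~\ref{app:price}]\label{thm:price}\
\begin{enumerate}
\item[(i)] Every $w\in\W$ has $\alpha_w\le\alpha^*$. If equality holds at some $\theta\in(0,1]$, then $w(z)=e^{\theta(z-1)}$ almost everywhere, and $\alpha_w(\gamma)=\min\{1,\gamma/\theta\}(1-e^{-\theta})$ for all $\gamma$.
\item[(ii)] The value of \eqref{eq:frp} is the constant $\rho^*$ in \eqref{eq:rho}. It is attained by $w^*(z)=\min\{1,e^{z-s}\}$.
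\end{enumerate}
\end{theorem}

\begin{remark}
By (i), the weight for the DR-submodular case has profile $(1-1/e)\gamma$, which is only a fraction $1-1/e$ of $\alpha^*$ as $\gamma\to0$. The best single guess is $\theta=1-1/e$, whose profile gives the fraction $0.741\ldots$.
\end{remark}

\subsection{Completeness of the Factor-Revealing Problem}
A factor-revealing problem normally limits only one method of proof. This one limits every algorithm.

\begin{theorem}[Proof in Appendix~\ref{app:complete}]\label{thm:complete}
Let $\alpha$ be a profile, and let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] Suppose that $\alpha\le\alpha_w$ for some $w\in\W$. With $z_t$ uniform on $[0,1]$ and $\eta=\sqrt2\,r/(G\sqrt T)$, the update
\begin{equation}\label{eq:update}
\x_{t+1}=\Proj_\C\big(\x_t+\eta\,w(z_t)\widetilde\nabla f_t(z_t\x_t)\big)
\end{equation}
has $\Reg_\alpha\le\sqrt2\,rG\sqrt T$.
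\item[(ii)] Otherwise there is $c>0$, depending only on $\alpha$, with the following property. For every $T\ge2$, every $k\ge1$ and every randomized learner, some instance of dimension $O_\alpha(\log T)$ has
\[
\Reg_\alpha\ge c\,rG\,\frac{T}{\sqrt{\log T}}\quad\text{if }k=1,
\qquad
\Reg_\alpha\ge c\,rG\,\frac{T^{3/4}}{\sqrt{k\log T}}\quad\text{if }k\ge2 .
\]
Its feasible set has the form $\{\x\in[0,1]^n:\|\x\|_1\le N\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Together, Theorems~\ref{thm:price} and~\ref{thm:complete} show that, with $1\le k=o(\sqrt T/\log T)$ queries per round, the profile $\rho\alpha^*$ admits regret $O(rG\sqrt T)$ if and only if $\rho\le\rho^*$. The lower bound places no restriction on computation.
\end{remark}

The same characterization holds offline, where neither exact oracles nor subexponentially many queries help.

\begin{corollary}[Proof in Appendix~\ref{app:offline}]\label{cor:offline}
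Let $f=\sum_jf_j$ be a finite sum with $f_j\in\F_{\gamma_j}$, where only $f$ can be queried. If $\alpha\le\alpha_w$ for some $w\in\W$, then a uniformly random one $\x$ of the first $T$ iterates of \eqref{eq:update}, run on $f$, satisfies
\[
\E f(\x)\ge\max_{\y\in\C}\sum_j\alpha(\gamma_j)f_j(\y)-\sqrt2\,rG/\sqrt T .
\]
Otherwise there is $c>0$ such that, for infinitely many $n$, no algorithm with at most $e^{cn}$ exact value and gradient queries guarantees this bound with error term $c\,rG$.
\end{corollary}

\section{Boosting without the Parameter}\label{sec:boost}
The hard instances of Theorem~\ref{thm:complete} combine rapidly changing parameters with few queries. We now show that the full profile $\alpha^*$ returns when either feature is removed.

\subsection{Self-Tuning Boosting Gradient Ascent}
For $\theta,z\in[0,1]$, define
\[
\phi(\theta)=\frac{\theta}{1-e^{-\theta}},\qquad
p_\theta(z)=\phi(\theta)e^{\theta(z-1)},\qquad
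c_\theta(z)=\frac{\int_z^1p_\theta(u)\dd u-\phi'(\theta)}{p_\theta(z)},
\]
with $\phi(0)=1$. Thus $p_\theta$ is the weight of \eqref{eq:source} for the guess $\theta$, normalized to a probability density. The key fact is that $\phi$ is convex. As a result, the cost of a wrong guess is at most an observable multiple of $\gamma-\theta$.

\begin{lemma}[Proof in Appendix~\ref{app:joint}]\label{lem:joint}
We have $|c_\theta(z)|\le1.2$. For $f\in\F_\gamma$, $\x,\y\in\X$, $\theta\in[0,1]$, $Z\sim p_\theta$ and $\g=\nabla f(Z\x)$,
\[
(1-e^{-\gamma})f(\y)-f(\x)\le\frac1{\phi(\gamma)}\,
\E\Big[\ip{\g}{\y-\x}+(\gamma-\theta)\,c_\theta(Z)\ip{\g}{\x}\Big].
\]
\end{lemma}

The unknown $\gamma$ now plays the same role as the unknown comparator $\y$. Algorithm~\ref{alg:tune} therefore runs gradient ascent on the pair $(\x,\theta)$.

\begin{algorithm}[t]
\caption{Self-Tuning Boosting Gradient Ascent}\label{alg:tune}
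\begin{algorithmic}[1]
\STATE \textbf{Initialize:} any $\x_1\in\C$ and $\theta_1\in[0,1]$
\FOR{$t=1,\dots,T$}
\STATE Play $\x_t$, draw $z_t\sim p_{\theta_t}$, and query $\g_t=\widetilde\nabla f_t(z_t\x_t)$
\STATE $\x_{t+1}=\Proj_\C(\x_t+\eta\g_t)$
\STATE $\theta_{t+1}=\Proj_{[0,1]}\big(\theta_t+\eta r^{-2}c_{\theta_t}(z_t)\ip{\g_t}{\x_t}\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Proof in Appendix~\ref{app:tune}]\label{thm:tune}
Let Assumption~\ref{ass} hold, and let $V=\sum_{t<T}|\gamma_{t+1}-\gamma_t|$. Algorithm~\ref{alg:tune} with $\eta=r/(G\sqrt T)$ has $\Reg_{\alpha^*}\le(3+2V)\,rG\sqrt T$. In particular, for every $\gamma$ such that all $f_t$ lie in $\F_\gamma$,
\[
(1-e^{-\gamma})\max_{\y\in\C}\sum_{t=1}^Tf_t(\y)-\E\sum_{t=1}^Tf_t(\x_t)\le3\,rG\sqrt T .
\]
If a bound $\bar V\ge V$ is known, multiplying $\eta$ by $\sqrt{1+\bar V}$ gives $\Reg_{\alpha^*}\le4\,rG\sqrt{(1+\bar V)T}$.
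\end{theorem}

\begin{remark}
The guess $\theta_t$ need not converge to $\gamma$. The proof uses only \eqref{eq:basic}, and only for the comparator and the points on the visited rays. Hence the guarantee holds with the best $\gamma\le1$ for which \eqref{eq:basic} is valid there, which may far exceed the global parameter.
\end{remark}

\begin{remark}
For a common $\gamma$, Lemma~\ref{lem:joint} is a reduction to online linear optimization. If the oracle's answers are bounded and arrive with total delay $D$, the delayed gradient method of \citet{quanrud2015} applied to $(\x,r\theta)$ gives regret $O(\sqrt D)$. This is the rate that \citet{zhang2022} obtain with $\gamma$ known.
\end{remark}

\subsection{Nonlinear Boosting}
Tuning $\theta$ within a round does not handle arbitrary $\gamma_t$, because the unknown factor $1/\phi(\gamma_t)$ in Lemma~\ref{lem:joint} would remain. We leave the ray, and aim at a benchmark that contains no parameter.

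\begin{definition}
For a nondecreasing $C^1$ function $f$ on $\X$ with $f(\zero)=0$, and for $\y\in\X$, let
\[
\psi_{\y}(u)=\min\{\ip{\nabla f(\q)}{\y}:\q\in\X,\ f(\q)\le u\},\qquad
\Gamma_f(\y)=\sup\Big\{v\ge0:\int_0^v\frac{\mathrm du}{\psi_{\y}(u)}\le1\Big\},
\]
where $1/0=\infty$. We call $\Gamma_f(\y)$ the \emph{greedy value} of $\y$.
\end{definition}

Continuous greedy \citep{calinescu2011}, run offline on $f$ over a set containing $\y$, gains value at rate at least $\psi_{\y}(u)$ when its value is $u$. So $\Gamma_f(\y)$ is what its usual analysis guarantees. By \eqref{eq:basic},
\begin{equation}\label{eq:gamma}
\Gamma_f(\y)\ge(1-e^{-\gamma})f(\y)\qquad\text{for every $\gamma$ with } f\in\F_\gamma .
\end{equation}

Algorithm~\ref{alg:field} splits $\x$ into $K$ ordered pieces, that is, into a point of
\[
\mathcal D=\{(\bd_1,\dots,\bd_K):\bd_l\ge\zero,\ \textstyle\sum_l\bd_l=\x\}.
\]
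It repeatedly finds the first piece after which the value is not ahead of a uniform schedule, and improves that piece. The output is a coordinatewise maximum of the accumulated gradients. It uses one subroutine. The call $\mathrm{Avg}(\q,\q')$ averages $2K^9$ oracle answers at independent uniform points of the segment $[\q,\q']$, and projects the result onto $\{\bv\ge\zero:\|\bv\|\le G\}$. We estimate values by $\widehat f(\q)=\ip{\mathrm{Avg}(\zero,\q)}{\q}$.

\begin{algorithm}[t]
\caption{Nonlinear Non-oblivious Field of $f$ at $\x$}\label{alg:field}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $M=K^4$, $\Delta=\widehat f(\x)/K$, any $\bd\in\mathcal D$, and $\boldsymbol S_l=\zero$, $M_l=0$ for $l=1,\dots,K$
\FOR{$M$ iterations}
\STATE Set $\q_l=\bd_1+\dots+\bd_l$ for $l=0,\dots,K$
\STATE Let $l$ be the first index in $\{1,\dots,K-1\}$ with $\widehat f(\q_l)\le l\Delta$, or $l=K$ if there is none
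\STATE Compute $\bv=\mathrm{Avg}(\q_{l-1},\q_l)$, add $\bv$ to $\boldsymbol S_l$, and add $1$ to $M_l$
\STATE Add $\sqrt2\,r\,\bv/(G\sqrt M)$ to $\bd_l$, and project $\bd$ onto $\mathcal D$
\ENDFOR
\STATE \textbf{Return} $\g=(\boldsymbol S_1\vee\dots\vee\boldsymbol S_K)/\max_lM_l$
\end{algorithmic}
\end{algorithm}

Let $\bar G\ge G$ bound the norm of the vector $(\max_{\X}\partial_if)_{i\le n}$ for all functions under consideration. The choice $\bar G=\sqrt n\,G$ is always valid.

\begin{theorem}[Proof in Appendix~\ref{app:field}]\label{thm:field}
Let $f$ be any nondecreasing $C^1$ function with $f(\zero)=0$, with an oracle as in Assumption~\ref{ass}. For $\x\in\C$, Algorithm~\ref{alg:field} makes at most $4K^{14}$ calls, and its output satisfies $\E\|\g\|^2\le4\bar G^2$ and
\begin{equation}\label{eq:field}
\E\ip{\g}{\y-\x}\ge\Gamma_f(\y)-f(\x)-9rG/K\qquad\text{for all }\y\in\C .
\end{equation}
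For any sequence of such functions, projected ascent along these outputs, with $K=\lceil\sqrt T\rceil$ and $\eta=r/(\bar G\sqrt{2T})$, satisfies
\[
\max_{\y\in\C}\sum_{t=1}^T\Gamma_{f_t}(\y)-\E\sum_{t=1}^Tf_t(\x_t)\le12\,r\bar G\sqrt T .
\]
In particular, $\Reg_{\alpha^*}\le12\,r\bar G\sqrt T$ for arbitrary unknown $\gamma_t$.
\end{theorem}

\begin{remark}
Averaging \eqref{eq:field} over $\y$ and letting $K\to\infty$ gives $f(\E\boldsymbol Y)\ge\E\,\Gamma_f(\boldsymbol Y)$ for every finitely supported random point $\boldsymbol Y$. For DR-submodular $f$, this recovers the familiar $1-1/e$ correlation gap through \eqref{eq:gamma}. The inequality itself needs only monotonicity.
\end{remark}

\section{Conclusion}
Boosting does not need to know a common weak DR parameter. When the parameter changes arbitrarily and only a few stochastic gradients are available per round, ray averages are optimal among all algorithms, and they secure exactly the fraction $\rho^*$ of the informed guarantee. A nonlinear field recovers the rest at the cost of more queries.

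We have not determined how many queries this takes. For the profile $\alpha^*$ and regret $\sqrt T$, our bounds are about $\sqrt T$ and $O(T^7)$ per round, and we did not optimize the latter. Our lower bound also uses rounds with very small parameters and unobserved rewards. The exact price remains open when all $\gamma_t$ exceed a known constant, or when rewards are observed exactly.

\appendix
\section{Proofs in Section~\ref{sec:derive}}
We first record two elementary facts. Call $R\in\mathcal S_\gamma$ \emph{saturating} if it extends to a $C^1$ function on $[0,\infty)$ that satisfies the same derivative inequalities and equals $1$ for all large $z$. Such an $R$ takes values in $[0,1]$.

\begin{lemma}\label{lem:facts}\
\begin{enumerate}
\item[(i)] The infimum defining $\alpha_w(\gamma)$ can be restricted to saturating $R$.
\item[(ii)] On $[0,1]$, the function $\phi$ is convex, $\phi\ge1$, and $1/2\le\phi'\le2/3$.
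\end{enumerate}
\end{lemma}
\begin{proof}
(i) Extend $R\in\mathcal S_\gamma$ beyond $z=1$ with constant slope $R'(1)$. For $\zeta\in(0,1)$, let $\sigma$ be the concave $C^1$ function that equals $u$ for $u\le1-\zeta$, equals $1$ for $u\ge1+\zeta$, and is quadratic in between. Put $\widetilde R(z)=\sigma(R(z)+\zeta z)$. Its derivative is $R'+\zeta$ times a nonincreasing factor in $[0,1]$, so $\widetilde R$ is saturating. Also $\widetilde R'\le R'+\zeta$ and $1-\widetilde R\le(1-R)_++\zeta$. Hence $J_\gamma(w,\widetilde R)\le J_\gamma(w,R)+2\zeta$.

(ii) We have
\[
\phi''(\theta)=\frac{e^{-\theta}\,[\theta(1+e^{-\theta})-2(1-e^{-\theta})]}{(1-e^{-\theta})^3}\ge0,
\]
because $\tanh(\theta/2)\le\theta/2$. Moreover, $\phi'(0)=1/2$ and $\phi'(1)=(1-2/e)/(1-1/e)^2<2/3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lin}}\label{app:lin}
Put $Q(z)=f(z\x)$ and $v=f(\y)$. Then $Q'(z)=\ip{\nabla f(z\x)}{\x}$, so $Q\in\mathcal S_\gamma$. By \eqref{eq:basic},
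\[
f(\x)+\ip{\nabla F_w(\x)}{\y-\x}\ge\int_0^1\big[(1-w)Q'+\gamma w\,(v-Q)_+\big]\dd z .
\]
The right side is nonnegative, which settles the case $v=0$. For $v>0$ it equals $vJ_\gamma(w,Q/v)\ge v\,\alpha_w(\gamma)$.\qed

\subsection{Proof of Theorem~\ref{thm:price}}\label{app:price}
\noindent\textbf{Part (i).} The function $R_\theta(z)=1-e^{-\theta z}$ satisfies $R_\theta'=\theta(1-R_\theta)$. So $J_\theta(w,R_\theta)=1-e^{-\theta}$ for every $w$, and $\alpha_w\le\alpha^*$.

Suppose that equality holds at $\theta$, so that $R_\theta$ minimizes $J_\theta(w,\cdot)$. Let $h\in C^2[0,1]$ with $h(0)=0$. For small $|t|$, the function $R_\theta+th$ is increasing, concave and below $1$. Thus it lies in $\mathcal S_\theta$, and $J_\theta(w,R_\theta+th)$ is affine in $t$. Its slope must vanish:
\[
\int_0^1h'(z)\Big[1-w(z)-\theta\int_z^1w(u)\dd u\Big]\dd z=0 .
\]
As $h$ is arbitrary, the bracket vanishes almost everywhere. This integral equation has the unique solution $w(z)=e^{\theta(z-1)}$.

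Both terms of $J_\gamma$ are nonnegative, so $J_\gamma\ge\min\{1,\gamma/\theta\}J_\theta$. This gives the claimed lower bound on $\alpha_w(\gamma)$. For the upper bound, $R=0$ gives $J_\gamma=(\gamma/\theta)(1-e^{-\theta})$, and $R(z)=1-e^{-mz}$ gives $J_\gamma\to1-e^{-\theta}$ as $m\to\infty$.

\medskip
\noindent\textbf{Part (ii), upper bound.} Put $\beta=1-e^{-s}$. By \eqref{eq:rho},
\begin{equation}\label{eq:ids}
\beta=(1-1/e)\rho^*,\qquad \int_0^1w^*(z)\dd z=\beta+1-s=\rho^* .
\end{equation}
Suppose that $\alpha_w\ge\rho\alpha^*$, and let $W=\int_0^1w$. Taking $R=0$ and $\gamma\to0$ gives $W\ge\rho$.

Next let $R(z)=(1-e^{-z})/\beta$ on $[0,s]$, continued on $[s,1]$ with constant slope $(1-\beta)/\beta$. Then $R\in\mathcal S_1$, and $(1-R)_+-R'=-(1-\beta)/\beta$ on all of $[0,1]$. Hence
\[
(1-1/e)\rho\le J_1(w,R)=R(1)-\frac{1-\beta}{\beta}\,W\le1+\frac{1-\beta}{\beta}\,(1-s-\rho).
\]
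By \eqref{eq:ids}, both ends equal $\beta$ at $\rho=\rho^*$. The left end increases with $\rho$ and the right end decreases. Therefore $\rho\le\rho^*$.

\medskip
\noindent\textbf{Part (ii), lower bound.} Fix $\gamma$ and a saturating $R\in\mathcal S_\gamma$. Integration by parts gives
\begin{equation}\label{eq:parts}
J_\gamma(w^*,R)=\gamma\rho^*(1-R(1))+\int_0^1\kappa(z)R'(z)\dd z,
\qquad \kappa(z)=1-w^*(z)+\gamma\int_0^zw^* .
\end{equation}
Here $\kappa(z)=\gamma\beta+(1-\gamma)(1-e^{z-s})$ for $z\le s$, and $\kappa(z)=\gamma\beta+\gamma(z-s)$ for $z\ge s$.

Put $\lambda=\beta/(1+\gamma)$ and $z_0=s/(1+\gamma)$. Then $\lambda\le z_0$, since $\beta\le s$. On $[0,s]$, concavity gives $1-e^{z-s}\ge\beta(1-z/s)$. It follows that
\[
\kappa(z)-2\gamma\lambda\ \ge\ m(z):=
\begin{cases}
(1-\gamma)\lambda\,(1-z/z_0),&z\le s,\\
\gamma\,\big(z-s-(1-\gamma)\lambda\big),&z\ge s.
\end{cases}
\]
The function $m$ is nonnegative on $[0,z_0]$, where its integral is $I=(1-\gamma)\lambda z_0/2$. Its negative part lies to the right of $z_0$, within a triangle of height $\gamma(1-\gamma)\lambda$ and base $\gamma z_0+(1-\gamma)\lambda\le z_0$. So the negative part has area at most $\gamma I$.

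Let $\mu=\max_{[z_0,1]}R'$. Since $R\in\mathcal S_\gamma$, we have $R'\ge\gamma\mu$ on $[0,z_0]$. Hence $\int_0^1mR'\ge\gamma\mu I-\mu\gamma I=0$, and \eqref{eq:parts} yields
\[
J_\gamma(w^*,R)\ge\gamma\rho^*(1-R(1))+2\gamma\lambda R(1)
\ge\gamma\rho^*\min\Big\{1,\frac{2}{(1+\gamma)\phi(1)}\Big\}.
\]
The last step uses $0\le R(1)\le1$ and $\beta=\rho^*/\phi(1)$. By Lemma~\ref{lem:facts}, $\phi(\gamma)\ge1$. Since $\phi'\le2/3<\phi(1)/2$, also $\phi(\gamma)\ge(1+\gamma)\phi(1)/2$. Therefore $J_\gamma(w^*,R)\ge\gamma\rho^*/\phi(\gamma)=\rho^*(1-e^{-\gamma})$.\qed

\subsection{Proof of Theorem~\ref{thm:complete}}\label{app:complete}
For (i), the vector $w(z_t)\widetilde\nabla f_t(z_t\x_t)$ has second moment at most $G^2$, and its conditional mean is $\nabla F_w(\x_t)$ for the function $f_t$. Add Lemma~\ref{lem:lin} over the rounds and apply \eqref{eq:oga}. We prove (ii) in five steps.

\medskip
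\noindent\textbf{Step 1: a finite obstruction.} The set $\W$ is convex and weak* compact in $L^\infty[0,1]$. Each $J_\gamma(\cdot,R)$ is affine and weak* continuous. By hypothesis and Lemma~\ref{lem:facts}, the closed sets $\{w:J_\gamma(w,R)\ge\alpha(\gamma)\}$, over all $\gamma$ and all saturating $R\in\mathcal S_\gamma$, have empty intersection. So do finitely many of them, indexed by $(\gamma^{(j)},R_j)$ for $j=1,\dots,d$.

The vectors $\big(J_{\gamma^{(j)}}(w,R_j)-\alpha(\gamma^{(j)})\big)_{j\le d}$, for $w\in\W$, form a compact convex set that misses $\mathbb R^d_+$. By separation, there is a probability vector $\nu$ with
\[
\max_{w\in\W}\sum_j\nu_jJ_{\gamma^{(j)}}(w,R_j)<A:=\sum_j\nu_j\alpha(\gamma^{(j)})\le1 .
\]
On $[0,\infty)$, define
\[
\bar R=\sum_j\nu_jR_j,\qquad P=\sum_j\nu_j\gamma^{(j)}(1-R_j),\qquad H(b)=\int_0^b\max\{\bar R'(z),P(z)\}\dd z .
\]
The maximum above is $\max_w\int_0^1[(1-w)\bar R'+wP]=H(1)$. Hence $\omega:=A-H(1)>0$. Fix $b_0$ such that all $R_j$ equal $1$ on $[b_0,\infty)$. On this interval $P=H'=0$, so $H'$ is uniformly continuous.

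\medskip
\noindent\textbf{Step 2: functions of two variables.} Put $\zeta=\omega/8$. Choose $\epsilon\in(0,\omega/8]$ such that $H'$ varies by at most $\zeta$ on intervals of length $2\epsilon$. Let $\ell$ be a concave $C^1$ function on $[0,1]$ that equals $a$ on $[0,\epsilon]$ and is constant on $[2\epsilon,1]$. Then $0\le\ell'\le1$ and $\ell(a)\le\min\{a,2\epsilon\}$. For $a\in[0,1]$ and $b\ge0$, define
\begin{align*}
h_j(a,b)&=R_j(b)+\vartheta_j(a)(1-R_j(b)),\qquad \vartheta_j(a)=a-(1-\gamma^{(j)})\ell(a)\qquad(1\le j\le d),\\
h_0(a,b)&=H(\ell(a)+b)-\bar R(b)-\ell(a)P(b)+2\zeta(a+b).
\end{align*}
These functions are $C^1$ and vanish at the origin. Their partial derivatives are bounded by a constant $\Lambda$.

For $j\ge1$, we have $\partial_ah_j=\vartheta_j'(a)(1-R_j(b))$ and $\partial_bh_j=(1-\vartheta_j(a))R_j'(b)$. Here $\gamma^{(j)}\le\vartheta_j'\le1$, and the factors $1-R_j$ and $1-\vartheta_j$ are nonnegative and nonincreasing. So $h_j$ is monotone and $\gamma^{(j)}$-weakly DR-submodular. Also $h_j(1,0)\ge1-2\epsilon$.

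Since $H'\ge P$, $H'\ge\bar R'$ and $P'\le0$, the choice of $\epsilon$ gives
\begin{align*}
\partial_ah_0&=\ell'(a)\,[H'(\ell(a)+b)-P(b)]+2\zeta\ge\zeta,\\
\partial_bh_0&=H'(\ell(a)+b)-\bar R'(b)-\ell(a)P'(b)+2\zeta\ge\zeta .
\end{align*}
So $h_0$ is monotone and weakly DR-submodular with parameter $\gamma^{(0)}=\zeta/\Lambda$. Direct substitution shows that
\begin{equation}\label{eq:hide}
h_0(a,b)+\sum_{j\ge1}\nu_jh_j(a,b)=H(a+b)+2\zeta(a+b)\qquad\text{if }a\le\epsilon\text{ or }b\ge b_0 .
\end{equation}

\medskip
\noindent\textbf{Step 3: the instance.} Let $m=\lceil2(b_0+1)/\epsilon\rceil$. Take $n=mN$ coordinates, in $N$ blocks of size $m$. Let $\X=[0,1]^n$ and $\C=\{\x\in\X:\|\x\|_1\le N\}$, so that $r=\sqrt N$. Form a set $O$ by choosing one coordinate from each block, uniformly and independently, and put
\[
a(\x)=\frac1N\sum_{i\in O}x_i,\qquad b(\x)=\frac1N\sum_{i\notin O}x_i .
\]
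Independently for each round, draw $j_t=0$ with probability $1/2$ and $j_t=j\ge1$ with probability $\nu_j/2$. Set $f_t(\x)=h_{j_t}(a(\x),b(\x))$ and $\gamma_t=\gamma^{(j_t)}$. Then $f_t\in\F_{\gamma_t}$. Let $\bar f$ be the mean of $f_t$ given $O$.

Call $\x$ \emph{good} if $a(\x)<\epsilon$ or $b(\x)>b_0$. By \eqref{eq:hide}, at a good point $\bar f$ has the same value and gradient as
\[
f^\circ(\x)=\tfrac12H(\|\x\|_1/N)+\zeta\|\x\|_1/N,
\]
which does not depend on $O$. Every fixed $\x\in\X$ is good with probability at least $1-e^{-N\epsilon^2/2}$. Indeed, if $\|\x\|_1/N>b_0+1$, then $b(\x)>b_0$. Otherwise $\E a(\x)\le\epsilon/2$, and Hoeffding's inequality applies.

On $\C$ we have $h_0\le H(1)+2\zeta\le1$, and so $\bar f\le1$. At good points of $\C$ we have $\bar f\le\frac12(H(1)+\omega/4)$. The indicator vector $\y$ of $O$ is feasible, and
\[
\E[\alpha(\gamma_t)f_t(\y)]\ge\tfrac12(1-2\epsilon)A\ge\tfrac12(H(1)+3\omega/4).
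\]
Consequently, if a random point $\x\in\C$ is good with probability at least $1-\omega/8$, then
\begin{equation}\label{eq:loss}
\E[\alpha(\gamma_t)f_t(\y)]-\E\bar f(\x)\ge\omega/8 .
\end{equation}

\medskip
\noindent\textbf{Step 4: the oracle.} Let $p=1$ if $k=1$, and $p=\sqrt{\omega/8}\,/(k\sqrt T)$ otherwise. Each call is independently \emph{awake} with probability $p$. An awake call at $\q$ picks a uniform coordinate $i$ and returns $(m\Lambda/p)\boldsymbol e_i$ with probability $N\partial_if_t(\q)/\Lambda\in[0,1]$. In all other cases the answer is $\zero$. This oracle is unbiased, and Assumption~\ref{ass} holds with $G=m\Lambda/\sqrt p$. The law of an awake answer is an affine function of $\nabla f_t(\q)$.

\medskip
\noindent\textbf{Step 5: indistinguishability.} Let $N=O_\alpha(\log T)$ be the least integer with $2Te^{-N\epsilon^2/2}\le\omega/16$. Say that a run \emph{fails} if two calls in one round are awake, or if an action or the first awake call of a round is at a point that is not good.

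Consider an ideal run, whose oracle uses $\nabla f^\circ$ in place of $\nabla f_t$. (Enlarge $\Lambda$ if necessary so that also $N\partial_if^\circ\le\Lambda$.) This run is independent of $O$. It has two awake calls in some round with probability at most $T\binom k2p^2\le\omega/16$. By Step 3, it fails with probability at most $\omega/8$.

In the real run, nothing that the learner sees before the first awake answer of round $t$ depends on $j_t$. Given $O$ and this history, that answer is therefore distributed as if the reward were $\bar f$. At a good point, this is the ideal law. The index $j_t$ affects no later answer unless a second call of the round is awake. So the two runs have the same law up to the first failure, and the real run also fails with probability at most $\omega/8$.

Since $j_t$ is independent of $(\x_t,O)$, we have $\E f_t(\x_t)=\E\bar f(\x_t)$. By \eqref{eq:loss}, the regret averaged over the instances is at least
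\[
\frac{\omega T}{8}=\frac{\omega}{8m\Lambda}\;rG\;T\sqrt{\frac pN}.
\]
Some fixed choice of $O$ and $(j_t)$ attains this bound. The constants $\omega$, $m$ and $\Lambda$ depend only on $\alpha$, so substituting $p$ and $N$ proves both claims.\qed

\subsection{Proof of Corollary~\ref{cor:offline}}\label{app:offline}
The map $f\mapsto\nabla F_w$ is linear. For the first claim, add Lemma~\ref{lem:lin} over the summands and apply \eqref{eq:oga}.

For the second claim, use the function $\bar f$ of Step 3, whose summands are $\frac12h_0$ and $\frac12\nu_jh_j$. Its exact gradients have norm at most $G=\Lambda\sqrt n/N$, so $rG=\Lambda\sqrt m$ is a constant. An algorithm with $Q$ queries behaves identically on $\bar f$ and $f^\circ$ until it queries a point that is not good. Hence its output is good with probability at least $1-(Q+1)e^{-N\epsilon^2/2}$. For small $c$, large $n=mN$ and $Q\le e^{cn}$, this is at least $1-\omega/8$. By \eqref{eq:loss}, some choice of $O$ then forces an error of at least $\omega/8$, which exceeds $c\,rG$ when $c$ is small.\qed

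\section{Proofs in Section~\ref{sec:boost}}
\subsection{Proof of Lemma~\ref{lem:joint}}\label{app:joint}
By Lemma~\ref{lem:facts}, the numerator of $c_\theta$ has absolute value at most $2/3$. The denominator is at least $p_\theta(0)\ge1/(e-1)$. So $|c_\theta|\le\frac23(e-1)<1.2$.

Put $Q(z)=f(z\x)$ and $\bar Q=\E Q(Z)$. Then
\begin{align*}
\E\ip{\g}{\y}&\ge\gamma f(\y)-\gamma\bar Q,\\
\E\ip{\g}{\x}&=\int_0^1p_\theta Q'\dd z=\phi(\theta)f(\x)-\theta\bar Q,\\
\E\big[c_\theta(Z)\ip{\g}{\x}\big]&=\int_0^1\Big(\int_z^1p_\theta(u)\dd u-\phi'(\theta)\Big)Q'(z)\dd z=\bar Q-\phi'(\theta)f(\x).
\end{align*}
The first line is \eqref{eq:basic}. The other two are integrations by parts, using $Q(0)=0$, $p_\theta'=\theta p_\theta$ and $p_\theta(1)=\phi(\theta)$. When the three lines are combined, the terms in $\bar Q$ cancel. Thus the expectation in the lemma is at least
\[
\gamma f(\y)-\big[\phi(\theta)+(\gamma-\theta)\phi'(\theta)\big]f(\x)\ge\gamma f(\y)-\phi(\gamma)f(\x),
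\]
by the convexity of $\phi$. Divide by $\phi(\gamma)$.\qed

\subsection{Proof of Theorem~\ref{thm:tune}}\label{app:tune}
Put $\bs_t=(\x_t,r\theta_t)$ and $\bxi_t=(\g_t,\ c_{\theta_t}(z_t)\ip{\g_t}{\x_t}/r)$. Algorithm~\ref{alg:tune} is the iteration $\bs_{t+1}=\Proj_{\mathcal K}(\bs_t+\eta\bxi_t)$ on $\mathcal K=\C\times[0,r]$. The squared diameter of $\mathcal K$ is at most $3r^2$, and $\E\|\bxi_t\|^2\le3G^2$.

Fix $\y\in\C$, and define $\Phi(\bs,\gamma)=\|\bs-(\y,r\gamma)\|^2/\phi(\gamma)$. By Lemma~\ref{lem:facts}, on $\mathcal K\times[0,1]$ we have
\[
0\le\Phi\le3r^2,\qquad|\partial_\gamma\Phi|\le2r^2+\tfrac23\cdot3r^2=4r^2 .
\]
Apply Lemma~\ref{lem:joint} conditionally on the past, and then \eqref{eq:oga} with $\bu=(\y,r\gamma_t)$. This gives
\[
\E\big[\alpha^*(\gamma_t)f_t(\y)-f_t(\x_t)\big]
\le\frac{\E[\Phi(\bs_t,\gamma_t)-\Phi(\bs_{t+1},\gamma_t)]}{2\eta}+\frac{3\eta G^2}{2}.
\]
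Summing over $t$ yields
\[
\Reg_{\alpha^*}\le\frac{(3+4V)r^2}{2\eta}+\frac{3\eta G^2T}{2}.
\]
The two step sizes give the two bounds. For a common parameter, take $\gamma_t=\gamma$ and $V=0$.\qed

\subsection{Proof of Theorem~\ref{thm:field}}\label{app:field}
\noindent\textbf{Estimation errors.} There are at most $KM+1\le2K^5$ calls to $\mathrm{Avg}$, and hence at most $4K^{14}$ oracle calls. The true mean of $\nabla f$ over a segment is nonnegative and has norm at most $G$, so the projection does not increase the error. Each call to $\mathrm{Avg}$ therefore has mean squared error at most $G^2/(2K^9)$.

Let $\varepsilon$ be the largest error norm over all calls, and put $\delta=r\varepsilon$. Then $\E\varepsilon^2\le G^2/K^4$, and every value estimate is within $\delta$ of the true value. We now fix the outcome of all calls. Put $M^*=\max_lM_l\ge M/K$.

\medskip
\noindent\textbf{One iteration.} The chosen index $l$ satisfies
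\[
f(\q_{l-1})\ge(l-1)\Delta-\delta,\qquad f(\q_l)\le l\Delta+\delta .
\]
For $l=1$ the first bound is trivial, and for $l=K$ the second follows from the definition of $\Delta$. By monotonicity, $f\le l\Delta+\delta$ on the whole segment $[\q_{l-1},\q_l]$. Since $\|\bd_l\|\le r$ and $\|\y\|\le r$, we obtain
\begin{equation}\label{eq:iter}
\ip{\bv}{\bd_l}\le f(\q_l)-f(\q_{l-1})+\delta\le\Delta+3\delta,\qquad
\ip{\bv}{\y}\ge\psi_{\y}(l\Delta+\delta)-\delta .
\end{equation}

\medskip
\noindent\textbf{An upper bound on $\ip{\g}{\x}$.} The loop is gradient ascent on $\mathcal D$, whose diameter is at most $\sqrt2\,r$, with reward vectors of norm at most $G$. The best fixed point of $\mathcal D$ assigns each coordinate of $\x$ to a piece whose $\boldsymbol S_l$ is largest in that coordinate. Its total reward is $M^*\ip{\g}{\x}$. By \eqref{eq:oga} and \eqref{eq:iter}, this is at most $M(\Delta+3\delta)+\sqrt2\,rG\sqrt M$. Hence
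\begin{equation}\label{eq:gx}
\ip{\g}{\x}\le\Delta M/M^*+3K\delta+\sqrt2\,rG/K .
\end{equation}

\medskip
\noindent\textbf{A lower bound on $\ip{\g}{\y}$.} Define $\tau:[0,\infty)\to[0,1]$ by
\[
\tau(u)=
\begin{cases}
0,&u<\Delta+\delta,\\
M_l/M^*,&l\Delta+\delta\le u<(l+1)\Delta+\delta,\quad l=1,\dots,K,\\
1,&u\ge(K+1)\Delta+\delta .
\end{cases}
\]
Since $\g\ge\boldsymbol S_l/M^*$ and $\y\ge\zero$, \eqref{eq:iter} gives $(M_l/M^*)\,\psi_{\y}(l\Delta+\delta)\le\ip{\g}{\y}+\delta$ for every $l$. The function $\psi_{\y}$ is nonincreasing, so
\[
\tau(u)\,\psi_{\y}(u)\le\ip{\g}{\y}+\delta\qquad\text{for all }u\ge0 .
\]
In the last range of $u$, this uses an index with $M_l=M^*$. Now let $v$ satisfy $\int_0^v\mathrm du/\psi_{\y}(u)\le1$. Then $\int_0^v\tau\le\ip{\g}{\y}+\delta$, and $v\le\int_0^v\tau+\int_0^\infty(1-\tau)$. Taking the supremum over $v$ and using $\sum_lM_l=M$, we get
\begin{equation}\label{eq:gy}
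\Gamma_f(\y)\le\ip{\g}{\y}+2\delta+(K+1)\Delta-\Delta M/M^* .
\end{equation}

\medskip
\noindent\textbf{Combining the bounds.} Add \eqref{eq:gx} and \eqref{eq:gy}, and use $K\Delta\le f(\x)+\delta$ and $\Delta\le rG/K$. This gives
\[
\Gamma_f(\y)-f(\x)\le\ip{\g}{\y-\x}+(1+\sqrt2)\,rG/K+6K\delta .
\]
Since $\E\delta\le rG/K^2$, inequality \eqref{eq:field} follows.

Each $\boldsymbol S_l/M^*$ is nonnegative, and is bounded coordinatewise by $(\max_\X\partial_if)_{i\le n}$ plus a vector of norm at most $\varepsilon$. So $\|\g\|\le\bar G+\sqrt K\,\varepsilon$, and $\E\|\g\|^2\le4\bar G^2$.

Finally, apply \eqref{eq:field} in each round, conditionally on the past. By \eqref{eq:oga}, the regret against $\sum_t\Gamma_{f_t}(\y)$ is at most $2\sqrt2\,r\bar G\sqrt T+9rGT/K\le12\,r\bar G\sqrt T$. The bound on $\Reg_{\alpha^*}$ follows from \eqref{eq:gamma}.\qed

\end{document}
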